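# The saddle-node loop bifurcation doubles the growth exponent of Shannon information in populations of canonical model neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bifurcation at which a neuron starts to fire is thought to shape what its spikes can convey. For the saddle-node loop (SNL) bifurcation, the evidence so far comes from a linear-response bound. Here we determine the leading asymptotics of the full mutual information. We consider $N$ identical, uncoupled quadratic integrate-and-fire neurons that start at reset and are observed for a fixed time. They share a white-noise stimulus and receive independent white noise, both of arbitrary positive intensity. $(i)$ With the finite reset that describes the vicinity of an SNL point, the information in the spike trains grows as $N^{1/2}$. $(ii)$ With the infinite reset that describes a saddle-node on an invariant cycle (SNIC), it grows as $N^{1/4}$. Both prefactors are found exactly. $(iii)$ Merging all spikes into one train preserves the leading term at the SNIC, but retains only a vanishing fraction of the information near the SNL point. The laws carry over to conductance-based models of any dimension with these bifurcations, provided the limits are taken in this order: approach to firing onset, fine time resolution, large population.

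## I. Introduction

A fluctuating stimulus has infinitely many degrees of freedom. A larger population of neurons resolves more of them, at a pace set by how much a spike reveals about rapid changes of the input. The mechanism of spike generation should therefore control how information grows with population size.

Type-I neurons usually begin to fire at a *saddle-node on an invariant cycle* (SNIC) [2]. A change of capacitance or gating speed can move them to a *saddle-node loop* (SNL) point [3,4], where the spike returns to the saddle-node along a fast direction. Hesse, Schleimer and Schreiber [1] showed that this orbit flip makes the phase-response curve (PRC) strongly asymmetric, and proposed that it changes spike-based coding qualitatively. They evaluated a linear-response lower bound on the information rate of a phase model [5] and found maxima near the SNL points. A comparison of lower bounds leaves open whether the information itself changes, and which feature of the spike trains would carry the gain.

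The general theory of population codes does not settle this. For a stimulus of finite dimension $d$, information grows as $(d/2)\log N$ for every regular encoder [6,7]. In infinite dimensions its order is tied to a metric entropy [8], which has to be found for the encoder at hand. Closed formulas are available when the total information stays bounded as $N\to\infty$ [9]. Closest to our setting are two findings: the rate response of the quadratic integrate-and-fire neuron decays as $\omega^{-2}$ [10], and spike-based decoding can yield more Fisher information than rate-based decoding [11].

We show that the orbit flip changes the growth exponent of the information from $1/4$ to $1/2$. Our upper and lower bounds match, including the constants, and they need neither a weak stimulus nor weak noise. To our knowledge, no such asymptotics were known for these neurons.

Section II defines the encoder, and Sec. III relates it to conductance-based models. Section IV states the growth laws and explains their origin, and Sec. V discusses their scope. The proofs are in Appendices A to E.

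## II. A population of spike encoders

Fix a time window $[0,L]$, a mean drive $\mu\in\mathbb R$, amplitudes $a,\sigma>0$, and a reset value $\beta\in[-\infty,\infty)$. The stimulus current is white noise. Its integral $X$ is a Brownian motion with variance $a^2t$. Neuron $i=1,\dots,N$ obeys

$$dx_i=(\mu+x_i^2)\,dt+dX+\sigma\,dW_i,\qquad x_i(0)=\beta, \tag{1}$$

where the $W_i$ are standard Brownian motions, independent of each other and of $X$. A spike occurs when $x_i$ reaches $+\infty$, and $x_i$ then restarts at $\beta$. The case $\beta=-\infty$ is the theta neuron, the canonical model of the SNIC [2]. Finite $\beta$ gives the canonical model near an SNL point [4], with $\beta=0$ at the point itself.

Let $t^i_m$ be the $m$th spike time of neuron $i$. We set $t^i_0=0$, and $t^i_m=\infty$ if the spike does not fall in the window. The *labeled record* $Y$ consists of the $N$ spike trains. The *pooled record* $Y^{\rm pool}$ is their union, without the identity of the neurons. With $\mathcal I$ denoting mutual information in nats, we study

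$$M_N=\mathcal I(X;Y),\qquad M_N^{\rm pool}=\mathcal I(X;Y^{\rm pool}).$$

The results involve two properties of a single neuron for a given stimulus $X$. The first is the firing rate $r_X(t)$. To define the second, let $\nu$ be Lebesgue measure on $(0,L]$ plus a unit mass at $\infty$. Let $p_X(s,\cdot)$ be the $\nu$-density of the spike time that follows a spike at $s$. For finite $\beta$, put

$$\ell_X(s,t)=\partial_\beta\log p_X(s,t),\qquad j_X(s)=\int \ell_X(s,t)^2\,p_X(s,t)\,\nu(dt). \tag{2}$$

Thus $j_X(s)$ is the Fisher information that the next spike carries about the reset position.

## III. Conductance-based neurons reduce to the encoder

Consider a smooth model $\dot{\mathbf v}=F(\mathbf v;\vartheta)+I(t)\,\mathbf e$ in any dimension. The state $\mathbf v$ comprises the voltage $v$ and the gating variables, $\mathbf e$ is the voltage direction, and $I$ is the fluctuating current divided by the capacitance. The vector $\vartheta$ collects parameters such as the DC current and the capacitance. We make three assumptions.

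*(A1)* At $\vartheta=0$ there is a nondegenerate saddle-node whose nonzero eigenvalues have negative real part. Its left null vector has a nonzero voltage component. The last condition is automatic for independent first-order gates.

By the reduction theorem for center manifolds and strong stable foliations [12, Chap. 5], there are local coordinates $(x,\mathbf y)$, of any prescribed finite smoothness jointly with $\vartheta$, in which the unforced system reads

$$\dot x=\mu_0(\vartheta)+x^2+O(|x|^3),\qquad \dot{\mathbf y}=\mathcal A(x,\mathbf y;\vartheta)\,\mathbf y. \tag{3}$$

Here $\mathbf y\cdot\mathcal A\mathbf y\le-c|\mathbf y|^2$ for some $c>0$. We use these coordinates around a small box $|x|,|\mathbf y|\le\rho$. By (A1), $x_v=\partial x/\partial v$ is nonzero at the saddle-node.

*(A2)* At $\vartheta=0$, the orbit through the exit point $(\rho,\mathbf 0)$ returns to the saddle-node, either through $x<0$ (SNIC) or within $x=0$ (SNL, small or big). In the SNL case, $\mathrm{sep}(\vartheta)$ is the value of $x$ at which the orbit of the exit point re-enters the box.

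*(A3)* As $\varepsilon\to0$, we have $\vartheta=O(\varepsilon)$ and $\mu_0(\vartheta)/\varepsilon^2\to\mu$. In the SNL case, $\mathrm{sep}(\vartheta)/\varepsilon\to\beta\in\mathbb R$. In the SNIC case we set $\beta=-\infty$. Neuron $i$ starts at the exit point and receives the white-noise input $I=x_v^{-1}\frac{d}{dt}\,\varepsilon\,(X+\sigma W_i)(\varepsilon t)$.

For example, changing only the DC current of a model at an SNL point, by an amount of order $\varepsilon^2$, gives $\beta=0$. A spike is registered each time the orbit reaches the face $x=\rho$ after a visit to the inner box $|x|,|\mathbf y|\le\rho/2$. The record is stopped if the orbit leaves a fixed neighborhood of the loop and the box.

**Proposition.** *Assume (A1) to (A3). Divide $[0,L/\varepsilon]$ into $2^k$ equal bins, and let $Y^{\varepsilon,k}$ list, for each neuron, the bins that contain a spike. For every $N$,*

$$\lim_{k\to\infty}\ \lim_{\varepsilon\to0}\ \mathcal I(X;Y^{\varepsilon,k})=M_N .$$

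*The same holds for the pooled record, with limit $M_N^{\rm pool}$.*

The underlying reduction is classical [2,4]. Appendix E proves the version needed here.

## IV. The orbit flip changes the growth law of information

Throughout this section $L,\mu,a,\sigma,\beta$ are fixed and $N\to\infty$. The expectation $\mathbb E$ includes the average over the stimulus.

### A. Near an SNL point, information grows as $N^{1/2}$

**Theorem 1.** *For the encoder (1) with finite $\beta$,*

$$\lim_{N\to\infty}\frac{M_N}{N^{1/2}}=\frac a2\;\mathbb E\int_0^L\sqrt{r_X(t)\,j_X(t)}\;dt, \tag{4}$$

*and the limit is positive and finite.*

The following heuristic explains the formula. Without noise and for $\mu>0$, the PRC is proportional to $1/(\mu+x^2)$. For finite $\beta$ it jumps at the spike, so the neuron starts to integrate its input abruptly. The next interval then depends on the value of $X$ at the preceding spike in the same way as on $-\beta$.

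Each spike thus takes a point sample of $X$, with Fisher information $j$, and the population takes $Nr$ samples per unit time. Since $X$ has spectrum $a^2/\omega^2$, Shannon's formula for a Gaussian channel suggests the rate

$$\frac12\int\frac{d\omega}{2\pi}\,\log\Big(1+\frac{Na^2rj}{\omega^2}\Big)=\frac a2\sqrt{Nrj}.$$

Theorem 1 says that this expression is exact to leading order when it is evaluated locally in time, with the full nonlinear $r_X$ and $j_X$.

### B. At a SNIC, information grows as $N^{1/4}$

**Theorem 2.** *For the encoder (1) with $\beta=-\infty$,*

$$\lim_{N\to\infty}\frac{M_N}{N^{1/4}}=\lim_{N\to\infty}\frac{M^{\rm pool}_N}{N^{1/4}}=\sqrt a\;\mathbb E\int_0^L r_X(t)^{1/4}\,dt, \tag{5}$$

*and the limit is positive and finite.*

Here the point samples are absent. What remains is the effect of the input on the upstroke, which corresponds to a rate response of modulus $2r/\omega^2$. The same heuristic, with signal-to-noise ratio $4Na^2r/\omega^4$, gives (5). The intrinsic noise enters the constant only through the firing rate.

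### C. The gain is absent from the pooled spike train

**Theorem 3.** *For the encoder (1) with finite $\beta$, $M^{\rm pool}_N=o(N^{1/2})$, while*

$$\liminf_{N\to\infty}\frac{M^{\rm pool}_N}{N^{1/4}}\ge\sqrt a\;\mathbb E\int_0^L r_X(t)^{1/4}\,dt. \tag{6}$$

Together, the theorems give a dichotomy:

$$\lim_{N\to\infty}\frac{M_N^{\rm pool}}{M_N}=\begin{cases}1,&\beta=-\infty,\\[2pt]0,&\beta\text{ finite}.\end{cases}$$

The proof of Theorem 1 attains (4) with statistics that use only pairs of consecutive spikes of the same neuron. The leading information near an SNL point therefore lies in interspike intervals, tagged with their starting times.

## V. Discussion

The results confirm, in the canonical model, the qualitative change in coding proposed in Ref. [1]. They also locate it. In Ref. [1], the gain was attributed to the high-frequency part of the linear rate response. At fixed noise and large $N$, Theorem 3 shows that no readout of the pooled train, linear or not, recovers a positive fraction of the information. A readout has to distinguish its inputs. This does not exclude gains of the rate response at finite frequencies.

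The $N$ neurons may equally be $N$ trials of one neuron with a frozen stimulus. By Lemma 1 below, the law of the next spike time depends directly on the value of $X$ at the previous spike if and only if $\beta$ is finite. This suggests an experimental signature of the SNL regime that uses only the stimulus and the spike times.

The results have the following limits.

- The exponent $1/2$ holds for every finite $\beta$. We do not claim that the prefactor peaks at $\beta=0$.
- The window is fixed, the noise is white, and the neurons are identical and uncoupled.
- For conductance-based models, the onset limit precedes $N\to\infty$. At a fixed distance from onset, we expect the laws to apply only while the resolved time scale exceeds the spike duration.
- For finite $\beta$, the exact order of $M_N^{\rm pool}$ between the two bounds of Theorem 3 remains open.

## Appendix A: Statistics of one spike train

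We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the norm of $L^2[0,L]$, and $\mathbb E_X$ for expectation given $X$. Constants $C$ may depend on the model parameters and on any moment exponent $q\ge1$ in use. The symbol $K$ stands for a bound $e^{C(1+\|X\|)}$, with $C$ changing from line to line. All moments of $K$ are finite.

A functional $\Phi$ of $X\in C[0,L]$ is called *regular at $s$* if it is twice continuously differentiable, is bounded by $K$ together with both derivatives, and has directional derivatives

$$D_h\Phi=-h(s)\,\Phi_1+\int_0^L h\,\phi,\qquad |\Phi_1|,\ \|\phi\|\le K. \tag{7}$$

For families of functionals, the bounds are uniform in the time arguments.

**Observation 0. Spike times are zeros of a linear equation.** This Riccati correspondence is familiar from random Schrödinger operators [13]. Fix $s<L$, a continuous function $V$, and $e\in\mathbb R$. Let $z=(\psi,\eta)$ solve

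$$z'=Az,\qquad A=\begin{pmatrix}-V&1\\-V^2-e&V\end{pmatrix},$$

with $z(s)=(1,V(s)-\beta)$ for finite $\beta$, and $z(s)=(0,1)$ for $\beta=-\infty$. Then $y=-\eta/\psi$ solves $y'=(y+V)^2+e$. Hence $x=y+V$ solves $dx=(e+x^2)dt+dV$ from $x(s)=\beta$, and it explodes at the first zero $T>s$ of $\psi$.

At a zero $t>s$ we have $\psi'(t)=\eta(t)\neq0$. Since $\operatorname{tr}A=0$, integrating the derivative of the Wronskian $\psi\,\partial\eta-\eta\,\partial\psi$ gives

$$\eta(t)\,\partial_e\psi(t)=\int_s^t\psi^2,\qquad \eta(t)\,\partial_\beta\psi(t)=1, \tag{8}$$

the latter for finite $\beta$. Put $\varrho(t,e)=\eta(t)^2/\int_s^t\psi^2$. Then $\partial_eT=-1/\varrho<0$.

The bounds $y^2/2-\|V\|^2\le(y+V)^2\le2y^2+2\|V\|^2$ show that $T\downarrow s$ as $e\to\infty$, and that there is no zero in $(s,L]$ for very negative $e$. Thus each $t\in(s,L]$ is the first zero for exactly one value $e=e_*(s,t)$. Moreover $\partial_te_*=-\varrho$, and $T\le t$ holds exactly when $e\ge e_*$.

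Now split off the constant mode of the intrinsic noise, as in Wegner estimates for Gaussian potentials [14]. Let $W^\circ(u)=W(u)-uW(L)/L$, and set

$$V=X+\sigma W^\circ,\qquad e=\mu+\sigma W(L)/L.$$

The variable $e$ is Gaussian and independent of $V$. Call its density $\gamma$ and its distribution function $\Gamma$. With $\mathbb E^\circ$ the average over $W^\circ$,

$$p_X(s,t)=\mathbb E^\circ\bar p,\qquad \bar p=\begin{cases}\gamma(e_*)\,\varrho(t,e_*),&s<t\le L,\\ \Gamma(e_*(s,L)),&t=\infty.\end{cases} \tag{9}$$

Given $X$, the spike times form a Markov chain with this kernel, by the strong Markov property of $W$. We write $\langle\cdot\rangle$ for the average over $W^\circ$ with weight $\bar p/p$.

**Lemma 1. The interval density is smooth in the stimulus.**

*(a) For $s<t$, $p_X(s,t)$ is positive and regular at $s$, with $\Phi_1=\partial_\beta p$ (read as zero if $\beta=-\infty$). Both $p$ and $\partial_\beta p$ are continuous in $(X,s,t)$. Moreover,*

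$$D_h\log p=-h(s)\,\ell+\int h\,\kappa_{s,t},\qquad p\,\big(|\ell|+\|\kappa_{s,t}\|\big)^q\le K. \tag{10}$$

*(b) For $s<t\le L$, $\partial_tp=2X(t)\,p+\tilde p$, where $\tilde p$ is regular at $s$. Also $p\to0$ as $t\downarrow s$.*

*(c) For finite $\beta$ and $s<L$, $j_X(s)$ is continuous in $(X,s)$, and $0<j_X(s)\le K$.*

*Proof.* For $t=\infty$, all quantities of Observation 0 are taken at time $L$. Set $e=e_*$ and $R=1+\|V\|+|e_*|$. After $\eta$ is divided by $R$, all entries of $A$ are bounded by $R$. So the propagator, its inverse, $z$, and the Lipschitz constant of $z$ are bounded by $e^{CR}$. By variation of constants, so are the derivatives of $z$ up to third order in $(\beta,V,e)$.

Since $|z(s)|\ge1$, we have $|\eta(t)|\ge e^{-CR}$. As $\psi'=\eta-V\psi$, there is $d\ge e^{-CR}$ such that $|\psi'|\ge|\eta(t)|/2$ and $|\psi|<1$ on $[t-d,t]\cap[s,t]$. Because $\psi(s)$ equals $0$ or $1$, this forces $s<t-d$. Hence $\int_s^t\psi^2\ge e^{-CR}$.

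By (8) and the implicit function theorem, $e_*$, $\log\varrho(t,e_*)$ and $(\partial_e\log\varrho)(t,e_*)$ are bounded by $e^{CR}$, together with two derivatives in $(\beta,V)$. The function $V$ enters only through the initial value $V(s)-\beta$ and through $A$. The first dependence contributes $-h(s)\partial_\beta$ to a derivative. The second contributes the integral of $h$ against a kernel bounded by $e^{CR}$. In particular,

$$D_h\log\bar p=-h(s)\,\bar\ell+\int h\,\bar\kappa,\qquad |\bar\ell|,\ \|\bar\kappa\|\le\bar K,$$

where $\bar K=e^{CR}$ for $t\le L$, and $\bar K=e^{CR}\gamma(e_*)/\Gamma(e_*)$ for $t=\infty$.

The function $\gamma(e)e^{C|e|}$ is bounded, and $\gamma/\Gamma\le C(1+|e|)$. Therefore

$$\bar p\,\bar K^q\le e^{C(1+\|V\|)}, \tag{11}$$

and $\bar p$ and its first two derivatives obey the same bound. The $\mathbb E^\circ$-average of the right side is at most $K$. Dominated convergence and Jensen's inequality now give (a), with $\ell=\langle\bar\ell\rangle$ and $\kappa_{s,t}=\langle\bar\kappa\rangle$.

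At a zero $t$ of $\psi$, we have $\eta'(t)=V(t)\eta(t)$ and $\partial_t\int_s^t\psi^2=0$. So

$$\partial_t\bar p=2V(t)\,\bar p-\varrho\,\partial_e(\gamma\varrho).$$

This gives (b) with $\tilde p=\mathbb E^\circ[2\sigma W^\circ(t)\bar p-\varrho\,\partial_e(\gamma\varrho)]$, which is regular by the same estimates. As $t\downarrow s$, $e_*\to\infty$, and $\bar p\le\gamma(e_*)e^{CR}\to0$.

Continuity and the upper bound in (c) follow from (a). By (8), $\partial_\beta e_*=-1/\int\psi^2<0$. Hence $\partial_\beta p_X(s,\infty)<0$ and $j_X(s)>0$. ∎

Let $n_*$ be the number of spikes in the window. Let $r_X(s,t)$ be the rate at time $t$ after a spike at $s$, so that $r_X(t)=r_X(0,t)$.

**Lemma 2. The firing rate inherits this smoothness.** *We have $\mathbb E_Xn_*^q\le K$ and $r_X(s,t)\le K$. For $t>0$, $r_X(t)$ is positive, continuous in $(X,t)$, and regular at $0$. It satisfies*

$$r_X'(t)=2X(t)\,r_X(t)+\tilde r_X(t), \tag{12}$$

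*with $\tilde r_X(t)$ regular at $0$.*

*Proof.* Since $p\le K$, each interval exceeds $1/(2K)$ with conditional probability at least $1/2$. At most $2KL+1$ intervals can do so. The spike count, from any starting time, is thus dominated by a negative binomial variable, which gives the moment bounds. The renewal equation

$$r(s,t)=p(s,t)+\int_s^t r(s,u)\,p(u,t)\,du$$

then gives $p\le r\le K$.

The Neumann series of this Volterra equation converges locally uniformly in $X$, together with two derivatives. This gives continuity and differentiability. In operator notation, $1+\mathsf r=(1-\mathsf p)^{-1}$, so $D\mathsf r=(1+\mathsf r)(D\mathsf p)(1+\mathsf r)$. This identity and its derivative give the bounds by $K$. In $D_hr_X(t)$, the point term $h(s)$ of $D_hp(s,\cdot)$ either has $s=0$ or is integrated over $s$. So (7) holds with $s=0$.

Finally, differentiate the renewal equation in $t$ and use Lemma 1(b). This gives (12) with $\tilde r(t)=\tilde p(0,t)+\int_0^tr(u)\tilde p(u,t)\,du$. ∎

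Lemmas 1 and 2 show that the constants in (4) and (5) are positive and finite.

**Observation 1. The score of a spike train.** Sums over $m$ run over indices with $t_m\le L$. For $h(0)=0$, the derivative of the log-likelihood of one train in direction $h$ is

$$S(h)=\sum_{m\ge0}D_h\log p(t_m,t_{m+1})=-\sum_{m\ge1}h(t_m)\,\ell_m+\int h\,\kappa, \tag{13}$$

where $\ell_m=\ell(t_m,t_{m+1})$ and $\kappa=\sum_m\kappa_{t_m,t_{m+1}}$. Differentiating $\int p\,d\nu=1$ shows that, given $X$, the terms of the first sum are martingale differences. So are the $\ell_m$.

Suppose $\varphi(s,t)\ge0$ satisfies $p\varphi^q\le K$ for all $q$, and put $\varphi_m=\varphi(t_m,t_{m+1})$. Then

$$\mathbb E_X\Big(\sum_m\varphi_m\Big)^q\le K. \tag{14}$$

Indeed, $(\sum\varphi_m)^q\le(n_*+1)^q(\sum\varphi_m^{2q})^{1/2}$ and $\mathbb E_X\sum\varphi_m^{2q}\le K\,\mathbb E_X(n_*+1)$, so (14) follows from the Cauchy–Schwarz inequality. In particular, $\sum|\ell_m|$ and $\|\kappa\|$ have all moments.

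**Lemma 3. At a SNIC, spikes sample the stimulus after one more integration.** *Let $\beta=-\infty$. Let $f_k$ be $C^1$ functions with $f_k'(0)=0$ that are orthonormal in $L^2[0,L]$. For $w(0)=0$, put*

$$\chi_k[w](u)=2\int_0^u w f_k'=2f_k(u)\,w(u)-2\int_0^u f_k\,dw. \tag{15}$$

*Then all moments of $\|\chi_k[X]\|_2$ are bounded in $k$. As $k\to\infty$, in mean square,*

$$S(f_k')=2\sum_{m\ge1}f_k(t_m)+\int\kappa\,\chi_k[X]+o(1). \tag{16}$$

*Proof.* The moment bound follows from the second form in (15) and the Itô isometry. It also holds for $W^\circ$.

Consider one interval, and regard $\bar p$ in (9) as a functional of the matrix function $A$. A variation $h$ of $V$ changes $A$ in two ways.

The first change replaces $e$ by $e+2Vh$, that is, it adds the current $2Vh$. Adding a current has the same effect on $\psi$, and hence on $\bar p$, as adding its primitive to $V$. For $h=f_k'$, this part contributes $\int\bar\kappa\,\chi_k[V]$ to $D_h\log\bar p$.

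The second change is $h\,\mathrm{diag}(-1,1)$. It contributes $\int_s^t h\bar\kappa_0$, with a kernel that we now compute. Let $P$ be the propagator and $\hat z(u)=(-\psi(u),\eta(u))$. At fixed $e$, the variations of $\psi(t)$, $\eta(t)$ and $\int_s^t\psi^2$ have the kernels

$$[P(t,u)\hat z(u)]_1,\qquad [P(t,u)\hat z(u)]_2,\qquad 2\int_u^t\psi(u')\,[P(u',u)\hat z(u)]_1\,du'.$$

The function $\bar\kappa_0$ is a linear combination of these, so it is Lipschitz with a constant of the form $\bar K$. For $t\le L$, the last two coefficients are $2/\eta(t)$ and $-1/\int\psi^2$. For $t=\infty$ they vanish.

Since $\psi$ vanishes at both ends, $\hat z=z$ there. The three kernels equal $(0,\eta(t),2\int\psi^2)$ at $u=s$, and $(0,\eta(t),0)$ at $u=t$. So $\bar\kappa_0(s)=0$. At the right end, $\bar\kappa_0$ equals $2$ if the interval ends in a spike, and $0$ otherwise.

Integrate $\int f_k'\bar\kappa_0$ by parts, apply $\langle\cdot\rangle$, and sum over the intervals. This gives (16) with the remainder

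$$\sum_m\Big\langle\sigma\int\bar\kappa\,\chi_k[W^\circ]-\int f_k\,\bar\kappa_0'\Big\rangle_m ,$$

where $\bar\kappa_0'$ is the derivative within the $m$th interval.

The $f_k$ tend weakly to zero. The second form in (15) is a bounded linear map of $f_k$, so $\chi_k[W^\circ]$ tends weakly to zero in the $L^2$ space of time and $W^\circ$. Hence the remainder tends to zero for each $X$ and each spike train. By (11), Jensen's inequality and (14), its fourth moment is bounded in $k$. It therefore tends to zero in mean square. ∎

## Appendix B: Lower bounds

Divide $[0,L]$ into $n$ blocks of length $\delta=L/n$. Write $X=X^n+\Delta$, where $X^n$ interpolates $X$ linearly between the grid points. Then $\Delta$ consists of independent Brownian bridges and is independent of $X^n$. On a block $J=[u_0,u_0+\delta]$,

$$\Delta=\sum_{k\ge1}\xi_{J,k}\,\frac{a\delta}{\pi k}\,f_k,\qquad f_k(u)=\sqrt{2/\delta}\,\sin\frac{\pi k(u-u_0)}{\delta}, \tag{17}$$

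with independent standard normal $\xi_{J,k}$. We extend $f_k$ by zero outside $J$.

For $\alpha\in\{2,4\}$, put $b_\alpha=1/(2\sin(\pi/\alpha))$, so that $b_2=1/2$ and $b_4=2^{-1/2}$. Comparison with $\int_0^\infty\log(1+u^{-\alpha})\,du=\pi/\sin(\pi/\alpha)$ gives

$$\frac12\sum_{k\ge1}\log\Big(1+\frac{D}{(\pi k)^\alpha}\Big)\le b_\alpha D^{1/\alpha}, \tag{18}$$

and the ratio of the two sides tends to $1$ as $D\to\infty$.

**Observation 2. It suffices to estimate one mode at a time.** Fix $\Lambda>0$ and choose $n=n(N)$ with $\delta N^{1/\alpha}\to\Lambda$. For any record $O$, the chain rule and independence give

$$\mathcal I(X;O)\ge\sum_{J,k}\mathcal I(\xi_{J,k};O\mid X^n).$$

Fix a continuous path $w$ with $w(0)=0$, a time $t\in(0,L)$, and $k$. Let $J$ contain $t$, put $\xi=\xi_{J,k}$, and condition on $X^n=w^n$. Suppose a statistic $T_N$ of the record, which may depend on $(w,t,k)$, satisfies

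$$\mathbb E_XT_N-c\,\xi\to0\ \text{in mean square},\qquad \limsup\mathbb E\,\mathrm{Var}_XT_N\le v, \tag{19}$$

with $v>0$. Since $\xi$ is Gaussian, $\mathcal I(\xi;T_N)\ge-\frac12\log(1-\mathrm{corr}(\xi,T_N)^2)$. The lower limit of the conditional information is therefore at least $\frac12\log(1+c^2/v)$.

Suppose that $c^2/v$ can be made arbitrarily close to $\Lambda^\alpha D_w(t)/(\pi k)^\alpha$. Write the sum over blocks as $\delta^{-1}\int_0^L dt$. Fatou's lemma gives

$$\liminf\frac{\mathcal I(X;O)}{N^{1/\alpha}}\ge\frac1{2\Lambda}\,\mathbb E\int_0^L\sum_k\log\Big(1+\frac{\Lambda^\alpha D_X(t)}{(\pi k)^\alpha}\Big)dt .$$

Let $\Lambda\to\infty$, and use (18) and Fatou's lemma again:

$$\liminf N^{-1/\alpha}\,\mathcal I(X;O)\ge b_\alpha\,\mathbb E\int_0^LD_X(t)^{1/\alpha}dt. \tag{20}$$

**Observation 3. Fine fluctuations act only through point values.** We keep the conditioning $X=w^n+\Delta$. Error terms are measured in $L^q$ for every $q$, uniformly in $s$. We have $\Delta(s)=O(\delta^{1/2})$, $\|\Delta\|^2=O(\delta|\log\delta|)$ and $K=O(1)$. For a bounded deterministic $\phi$, the Gaussian variable $\int\phi\Delta$ has variance $O(n\delta^3)=O(\delta^2)$. For $\Phi$ regular at $s$, Taylor's formula at $w^n$ therefore gives

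$$\Phi(X)-\Phi(w^n)=-\Delta(s)\,\Phi_1(w^n)+O(\delta|\log\delta|). \tag{21}$$

Also, $X\to w$ uniformly in probability. So $r_X(s)=r_w(t)+o(1)$ for $s\in J$.

**Lemma 4. Interspike intervals attain the bound of Theorem 1.** *For finite $\beta$, $\liminf N^{-1/2}M_N$ is at least the right side of (4).*

*Proof.* Take $\alpha=2$. For a bounded measurable $g$, put $G_X(s)=\int g\,p_X(s,\cdot)\,d\nu$ and

$$T_N=N^{-1/2}\sum_{i}\sum_{m\ge1}f_k(t^i_m)\,\big[g(t^i_{m+1})-G_{w^n}(t^i_m)\big].$$

Then $\mathbb E_XT_N=N^{1/2}\int f_k\,r_X\,(G_X-G_{w^n})$. Let $\mathrm{Cov}$ and $\mathrm{Var}$ refer to the density $p_w(t,\cdot)$, and let $\ell=\ell_w(t,\cdot)$. By Lemma 1(a) and (21), for $s\in J$,

$$r_X(s)\,[G_X(s)-G_{w^n}(s)]=-r_w(t)\,\mathrm{Cov}(g,\ell)\,\Delta(s)+o(\delta^{1/2}).$$

We have $\int|f_k|\le\delta^{1/2}$, $\int f_k\Delta=a\delta\xi/(\pi k)$ and $N^{1/2}\delta\to\Lambda$. So the first part of (19) holds with

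$$c=-\frac{a\Lambda}{\pi k}\,r_w(t)\,\mathrm{Cov}(g,\ell).$$

The neurons are independent given $X$, so $\mathrm{Var}_XT_N$ is at most the second moment of the sum over one train. Pairs of distinct spikes have intensity $r_X(s)r_X(s,s')\le K$ and contribute $O(\delta)$. The diagonal terms converge to $v=r_w(t)\,\mathrm{Var}\,g$.

Take for $g$ increasing truncations of $\ell$. Then $\mathrm{Cov}(g,\ell)^2/\mathrm{Var}\,g\to j_w(t)$. So (20) holds with $D_X=a^2r_Xj_X$. ∎

**Lemma 5. Pooled spikes attain the bound of Theorem 2.** *Inequality (6) holds for every $\beta\in[-\infty,\infty)$.*

*Proof.* Take $\alpha=4$. Let $\tilde f_k=\delta f_k'/(\pi k)$, which is the normalized cosine on $J$. The statistic

$$T_N=N^{-1/2}\sum_i\sum_{m\ge1}\tilde f_k(t^i_m)-N^{1/2}\int\tilde f_k\,r_{w^n}$$

uses only the pooled record. Integration by parts gives

$$\mathbb E_XT_N=-N^{1/2}\frac{\delta}{\pi k}\int f_k\,(r_X'-r_{w^n}').$$

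By (12), (21) and $\Delta(0)=0$, the last bracket equals $2r_w(t)\Delta(s)+o(\delta^{1/2})$ on $J$. Since $N^{1/2}\delta^2\to\Lambda^2$, we obtain $c=-2a\Lambda^2r_w(t)/(\pi k)^2$. As in Lemma 4, $v=r_w(t)$. So (20) holds with $D_X=4a^2r_X$, which is (6). ∎

## Appendix C: Upper bounds for the labeled record

We use Efroimovich's inequality [15] in the following form. Let $\xi$ be standard normal. Let an observation $O$ have a density that is differentiable in $\xi$, with a score $\mathcal S$ of conditional mean zero. Then

$$\mathcal I(\xi;O)\le\tfrac12\log(1+\mathbb E\,\mathcal S^2). \tag{22}$$

For independent $\xi_1,\xi_2,\dots$, the chain rule gives

$$\mathcal I\big((\xi_k)_k;O\big)\le\sum_k\mathcal I\big(\xi_k;O\mid(\xi_{k'})_{k'\ne k}\big). \tag{23}$$

We also need a consequence of (18). If $\zeta_k,\zeta\ge0$ are integrable and $\limsup_k\mathbb E(\zeta_k-\zeta)^+\le\theta$, then

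$$\limsup_{N\to\infty}\frac{1}{2N^{1/\alpha}}\sum_{k\ge1}\mathbb E\log\Big(1+\frac{N\zeta_k}{(\pi k)^\alpha}\Big)\le b_\alpha\big(\mathbb E\,\zeta^{1/\alpha}+\theta^{1/\alpha}\big). \tag{24}$$

To see this, use $\zeta_k\le\zeta+(\zeta_k-\zeta)^+$ and the subadditivity of $\log(1+\cdot)$, and apply Jensen's inequality to the second part. Any fixed number of terms contributes only $O(\log N)$.

Now fix the grid. Let $(h_k)$ be an orthonormal basis of the $H^1$ functions that vanish on it, for the norm $|h|_*=\|h'\|_2/a$. Then $\Delta=\sum\xi_kh_k$, with independent standard normal $\xi_k$. Declare finitely many modes *low* and the others *high*, and split $\Delta=X_{\rm lo}+X_{\rm hi}$ accordingly.

**Lemma 6. Low modes can absorb part of the effect of high modes.** *Let $Q$ be a continuous quadratic map, possibly zero, from $C[0,L]$ into the span of the low modes. Put $d_k=D_{h_k}Q(X_{\rm hi})$. Then*

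$$M_N\le O(\log N)+\frac12\sum_{k\ \rm high}\mathbb E\log\Big(1+\mathbb E\big[\,|d_k|_*^2+N\,S(h_k-d_k)^2\ \big|\ X^n\big]\Big).$$

*Proof.* By the chain rule,

$$M_N=\mathcal I(X^n;Y)+\mathcal I(X_{\rm hi};Y\mid X^n)+\mathcal I(X_{\rm lo};Y\mid X^n,X_{\rm hi}).$$

The first and last terms involve finitely many Gaussian coordinates. Conditioning on the remaining independent coordinates can only increase them, so they are $O(\log N)$ by (22) and (23).

The middle term does not decrease if we also observe $\Xi=X_{\rm lo}+Q(X_{\rm hi})$. Given $X^n$ and $X_{\rm hi}$, the density of $(\Xi,Y)$ is a product of two factors. The first is the Gaussian density of $X_{\rm lo}$ at $\Xi-Q(X_{\rm hi})$. The second is the likelihood of $Y$ for the stimulus $X^n+X_{\rm hi}+\Xi-Q(X_{\rm hi})$. The score with respect to $\xi_k$ is therefore

$$(X_{\rm lo},d_k)_*+\sum_{i=1}^NS^i(h_k-d_k),$$

where $S^i$ is the score of neuron $i$. These $N+1$ terms are centered and uncorrelated. Apply (23) and (22) conditionally on $X^n$, followed by Jensen's inequality. ∎

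**Proof of Theorem 1.** Take the sine basis (17), with no low modes and $Q=0$. In (13), $\int f_k\kappa\to0$ in mean square, by Bessel's inequality and dominated convergence. Since the $\ell_m$ are martingale differences,

$$\mathbb E_X\Big(\sum_mf_k(t_m)\,\ell_m\Big)^2=\int f_k^2\,r_Xj_X\le\sup_J\,r_Xj_X .$$

Apply (24) on each block, with $\alpha=2$ and $\theta=0$. Lemma 6 gives

$$\limsup\frac{M_N}{N^{1/2}}\le\frac a2\sum_J\delta\;\mathbb E\Big(\mathbb E\big[\sup_Jr_Xj_X\ \big|\ X^n\big]\Big)^{1/2}.$$

Let $n\to\infty$ through powers of two. Take $t\in(0,L)$ and the block $J$ containing it. By continuity, the bound $rj\le K$, and martingale convergence, the conditional expectation tends to $r_X(t)j_X(t)$ in $L^1$. This gives the upper bound in (4), and Lemma 4 gives the lower bound. ∎

**Proof of Theorem 2.** The second term in (16) is of the same order as the first, so $Q=0$ would not give the right constant. We remove this term with Lemma 6.

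*The basis.* Let $\phi_k$ be the orthonormal eigenfunctions of $d^4/du^4$ on $[0,1]$ with $\phi=\phi'=0$ at both ends, and let $\lambda_k^4$ be the eigenvalues in increasing order. Dropping the condition on $\phi'$ enlarges the form domain and gives the eigenvalues $(\pi k)^4$. So $\lambda_k\ge\pi k$, by the min–max principle.

The map $\phi\mapsto\phi''$ sends $H_0^2(0,1)$ onto the orthogonal complement of the affine functions. Hence the $\phi_k''/\lambda_k^2$ form an orthonormal basis of that complement. On each block, now set

$$f_k(u)=\delta^{-1/2}\phi_k\Big(\frac{u-u_0}\delta\Big),\qquad h_k=c_kf_k',\qquad c_k=\frac{a\delta^2}{\lambda_k^2}\le\frac{a\delta^2}{(\pi k)^2}.$$

Extended by zero, these $f_k$ satisfy the hypotheses of Lemma 3. Together with one parabola per block, the $h_k$ form an orthonormal basis for $|\cdot|_*$.

*The compensation.* Let the low modes be the parabolas and the $h_k$ with $k\le k_0$. Let $\Pi$ be the $L^2$-orthogonal projection onto their span. As $k_0\to\infty$, $\Pi$ tends strongly to the identity. Define

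$$Q(w)=\Pi\int_0^{\,\cdot}w^2,\qquad\text{so that}\qquad d_k=c_k\,\Pi\chi_k[X_{\rm hi}].$$

The path $X-X_{\rm hi}$ is a finite Gaussian combination of piecewise smooth functions. By (15), $\chi_k[X-X_{\rm hi}]$ tends weakly to zero and has bounded moments. Since $\Pi$ has finite rank, $\Pi\chi_k[X-X_{\rm hi}]\to0$ in all moments. Moreover $\sum_k\mathbb E|d_k|_*^2<\infty$, so these terms contribute $O(1)$ in Lemma 6.

For $\beta=-\infty$ we have $S(d_k)=\int\kappa\,d_k$. Lemma 3 therefore gives, in mean square,

$$c_k^{-1}S(h_k-d_k)=2\sum_mf_k(t_m)+\int(\kappa-\Pi\kappa)\,\chi_k[X]+o(1).$$

The root mean square of the middle term is at most $C(\mathbb E\|\kappa-\Pi\kappa\|_2^4)^{1/4}$, uniformly in $k$. This bound tends to zero as $k_0\to\infty$. For the first term,

$$\mathbb E_X\Big(\sum_mf_k(t_m)\Big)^2=\int f_k^2\,r_X+2\iint_{s<t}f_k(s)f_k(t)\,r_X(s)\,r_X(s,t)\,ds\,dt.$$

The first integral is at most $\sup_Jr_X$. The double integral is bounded by $K$ and tends to zero, because its kernel is Hilbert–Schmidt and the $f_k$ tend weakly to zero.

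*The sum.* On each block, (24) now applies with $\alpha=4$,

$$\zeta=4a^2\delta^4\,\mathbb E\big[\sup_Jr_X\mid X^n\big],$$

and a number $\theta$ that tends to zero as $k_0\to\infty$. Hence

$$\limsup\frac{M_N}{N^{1/4}}\le\sqrt a\,\sum_J\delta\;\mathbb E\Big(\mathbb E\big[\sup_Jr_X\ \big|\ X^n\big]\Big)^{1/4}.$$

Letting $n\to\infty$ as before gives the right side of (5). Lemma 5 and $M_N^{\rm pool}\le M_N$ complete the proof. ∎

## Appendix D: Upper bound for the pooled record

Let $\beta$ be finite. Let $Y_l$ be the unordered list of the $l$th spike times $t_l^1,\dots,t_l^N$. The pooled record is a function of $(Y_l)_{l\ge1}$. Given $X$, this sequence is a Markov chain, so

$$\mathcal I(X;Y_{l+1}\mid Y_1,\dots,Y_l)\le\mathcal I(X,Y_1,\dots,Y_l;Y_{l+1})=\mathcal I(X;Y_{l+1})+\mathcal I(Y_l;Y_{l+1}\mid X).$$

Summing over $l$ gives

$$M_N^{\rm pool}\le\sum_l\mathcal I(X;Y_l)+\sum_l\mathcal I(Y_l;Y_{l+1}\mid X). \tag{25}$$

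Let $P_l$ be the probability, given $X$, that $t_l\le L$. By Lemma 2, $P_l\le Kl^{-q}$ for every $q$. We set $p(\infty,\infty)=1$.

**Lemma 7. Single spike times do not retain the point samples.** *The first sum in (25) is $o(N^{1/2})$.*

*Proof.* Given $X$, the list $Y_l$ is a function of $N$ independent copies of $t_l$. By Lemmas 1 and 2, $t_l$ has a positive $\nu$-density that is differentiable in $X$. Its score is $\mathbb E_X[S(h)\mid t_l]$. Use (17) with $n=1$, and put $f_0(u)=u$ for the mode $X(L)$. Define

$$\zeta_{l,k}=\mathbb E\big(\mathbb E_X[S(f_k)\mid t_l]\big)^2.$$

By (22) and (23),

$$\mathcal I(X;Y_l)\le\tfrac12\log(1+CN\zeta_{l,0})+\tfrac12\sum_{k\ge1}\log\big(1+CN\zeta_{l,k}/k^2\big). \tag{26}$$

First, $\zeta_{l,k}\to0$ as $k\to\infty$. In (13), the integral tends to zero in mean square. The terms with $m\ge l$ have conditional mean zero given $t_l$. For $m<l$, the pair $(t_m,t_l)$ has a density with respect to $\nu\otimes\nu$. So $\mathbb E_X[f_k(t_m)\ell_m\mid t_l]$ is a sine coefficient of an integrable function, and it tends to zero by the Riemann–Lebesgue lemma. It is dominated by $C\,\mathbb E_X[|\ell_m|\mid t_l]$, so it also converges in mean square. By (24), $\mathcal I(X;Y_l)=o(N^{1/2})$ for each $l$.

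Second, $\zeta_{l,k}\le Cl^{-4}$ uniformly in $k$. The $f_k$ are uniformly bounded, so $S=S(f_k)$ satisfies $\mathbb E_XS^4\le K$ by (14). If $P_l\le1/2$, then $\mathbb E_XS=0$ gives

$$\mathbb E_X\big(\mathbb E_X[S\mid t_l]\big)^2\le\mathbb E_X[S^2;\,t_l\le L]+\frac{(\mathbb E_X[S;\,t_l\le L])^2}{1-P_l}\le K\sqrt{P_l}.$$

If $P_l>1/2$, the final bound follows from $\mathbb E_XS^2\le K$. Averaging over $X$ proves the claim.

By (26) and (18), $N^{-1/2}\mathcal I(X;Y_l)\le Cl^{-2}$. Dominated convergence in $l$ finishes the proof. ∎

**Lemma 8. Unordered lists reveal little about the pairing of spikes.** *The second sum in (25) is $O(N^{1/4}\log N)$.*

*Proof.* We use a sampling-without-replacement estimate of the kind found in finite de Finetti theorems. Sharper results of this kind are in Ref. [16]. Condition on $X$ throughout, and write $t_l^{<i}=(t_l^1,\dots,t_l^{i-1})$. The $t^i_{l+1}$ are independent, and each is generated from $t^i_l$ with fresh noise. Hence

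$$\mathcal I(Y_l;Y_{l+1})\le\sum_i\mathcal I\big(t^i_{l+1};\,Y_l,t_{l+1}^{<i}\big)\le\sum_i\mathcal I\big(t^i_{l+1};\,Y_l,t_l^{<i}\big).$$

Given $(Y_l,t_l^{<i})$, the time $t_l^i$ is uniform among the $N_i=N-i+1$ remaining entries. So $t^i_{l+1}$ has conditional density $N_i^{-1}\sum_{i'\ge i}p(t_l^{i'},\cdot)$. Relative entropy is bounded by the $\chi^2$ divergence, and $p\le K$. The $i$th term is therefore at most

$$\frac1{N_i}\int\frac{\mathrm{Var}_X\,p(t_l,t)}{\mathbb E_X\,p(t_l,t)}\,\nu(dt)\le\frac{K}{N_i}.$$

This gives $\mathcal I(Y_l;Y_{l+1})\le K(1+\log N)$.

The same estimate with $N_i=1$ holds for any law of $t_l$, in particular conditionally on $t_l\le L$. With $H$ the binary entropy, data processing therefore also gives

$$\mathcal I(Y_l;Y_{l+1})\le N\,\mathcal I(t_l;t_{l+1})\le N\,\big(H(P_l)+KP_l\big).$$

After averaging over $X$, the $l$th term of the sum is at most $C\min(1+\log N,\ Nl^{-4})$. Summing over $l$ proves the lemma. ∎

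Equation (25) and Lemmas 5, 7 and 8 prove Theorem 3.

## Appendix E: Proof of the Proposition

Choose $\rho$ so small that the loop meets the box only in its two tails, and that the cubic term in (3) is at most $x^2/4$. Fix a path $V=X+\sigma W_i$. Almost surely it is Hölder continuous with exponent $1/3$. Constants below may depend on the path.

Put $U(t)=\varepsilon V(\varepsilon t)$, with $U=0$ for $t<0$, and $\bar U(t)=\int_{t-1}^tU$. Both $U-\bar U$ and $\bar U'$ are $O(\varepsilon^{4/3})$. The shifted state $\tilde{\mathbf v}=\mathbf v-x_v^{-1}(U-\bar U)\mathbf e$ solves

$$\dot{\tilde{\mathbf v}}=F\big(\tilde{\mathbf v}+x_v^{-1}(U-\bar U)\mathbf e;\vartheta\big)+x_v^{-1}\bar U'\,\mathbf e,$$

which is an $O(\varepsilon^{4/3})$ perturbation of the unforced equation. At the saddle-node, $Dx\,DF=0$. So, after an entry into the box at time $t_0$, the coordinates of $\tilde{\mathbf v}$ satisfy

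$$|\mathbf y|\le\rho\,e^{-c(t-t_0)}+O(\varepsilon^{4/3}),\qquad \dot x=\mu_0+x^2+\bar U'+O\big(|x|^3+(|x|+|\mathbf y|+\varepsilon)\,\varepsilon^{4/3}\big).$$

In the variables $\tau=\varepsilon t$ and $\hat x=x/\varepsilon$, this becomes

$$\frac{d}{d\tau}\Big(\hat x-\frac{\bar U}{\varepsilon}\Big)=\frac{\mu_0}{\varepsilon^2}+\hat x^2+O\big(\varepsilon|\hat x|^3+\varepsilon^{1/3}(1+|\hat x|)\big)+\mathcal R,$$

where $\int|\mathcal R|\,d\tau=O(\varepsilon^{1/3})$ and $\bar U/\varepsilon\to V$ uniformly.

Fix a large $R$. While $|\hat x|\le R$, Gronwall's inequality gives convergence to the solution of (1) whenever the initial data converge. For $R\le|\hat x|\le\rho/\varepsilon$, the right side without $\mathcal R$ exceeds $\hat x^2/2$. Since $\bar U/\varepsilon$ and $\int\mathcal R$ are bounded, each of these two outer regions is crossed upward in a time $O(1/R)$ in $\tau$. The same is true for (1). Letting $R\to\infty$, we find that the rescaled exit time converges to the explosion time of (1), provided the rescaled entry time converges and the entry value of $\hat x$ tends to $\beta$.

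The passage through the box lasts a time of order $1/\varepsilon$, so $\mathbf y=O(\varepsilon^{4/3})$ at the exit. The excursion that follows has bounded duration. In the SNL case it ends at $x=\mathrm{sep}(\vartheta)+O(\varepsilon^{4/3})$. In the SNIC case it ends on the face $x=-\rho$. In both cases the entry value of $\hat x$ tends to $\beta$. By induction over the finitely many spikes, the rescaled spike times converge almost surely to those of (1). The shift between $\mathbf v$ and $\tilde{\mathbf v}$ does not affect this limit.

The limiting spike times have densities, so they almost surely avoid the bin boundaries. Hence $Y^{\varepsilon,k}$ equals the binned record of (1) with probability tending to one. The alphabet is finite, so Fano's inequality gives convergence of the mutual information. As $k\to\infty$, the binned records generate increasing $\sigma$-fields whose limit is that of $Y$. The information therefore increases to $M_N$. The argument for the pooled record is identical. ∎

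## References

[1] J. Hesse, J.-H. Schleimer, and S. Schreiber, "Qualitative changes in spike-based neural coding and synchronization at the saddle-node loop bifurcation," arXiv:1606.07398.

[2] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **46**, 233 (1986).

[3] S. Schecter, SIAM J. Math. Anal. **18**, 1142 (1987).

[4] E. M. Izhikevich, *Dynamical Systems in Neuroscience* (MIT Press, 2007).

[5] J.-H. Schleimer and M. Stemmler, Phys. Rev. Lett. **103**, 248105 (2009).

[6] B. S. Clarke and A. R. Barron, IEEE Trans. Inf. Theory **36**, 453 (1990).

[7] N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[8] D. Haussler and M. Opper, Ann. Statist. **25**, 2451 (1997).

[9] K. Rahnama Rad and L. Paninski, "Information rates and optimal decoding in large neural populations," Adv. Neural Inf. Process. Syst. **24** (2011).

[10] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk, and N. Brunel, J. Neurosci. **23**, 11628 (2003).

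[11] T. Toyoizumi, K. Aihara, and S. Amari, Phys. Rev. Lett. **97**, 098102 (2006).

[12] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I* (World Scientific, 1998).

[13] B. I. Halperin, Phys. Rev. **139**, A104 (1965).

[14] W. Fischer, T. Hupfer, H. Leschke, and P. Müller, Commun. Math. Phys. **190**, 133 (1997).

[15] S. Y. Efroimovich, Probl. Inf. Transm. **15**(3), 24 (1979). See also E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, arXiv:1902.08582, Eqs. (3) and (5).

[16] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341. See also A. J. Stam, Statist. Neerlandica **32**, 81 (1978).
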